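# An Approximation Scheme for Fully Adjustable Min-Max-Regret Problems in Storage Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers the operation of a storage network with convex costs under uncertainty that is revealed period by period. The maximal regret is minimized over all nonanticipative policies, without a decision rule. For every fixed number of storages, a three-stage algorithm computes a policy whose regret is within a factor $1+\varepsilon$ of the optimum. Its running time is quasi-polynomial in the horizon and in the magnitude of the data. For continuous flows, an arbitrarily small additive tolerance is needed. A faster version, which satisfies all constraints exactly, is given for the pump scheduling problem of Schneider, Krieg, Nowak and Küfer, in which affine rules can lose an unbounded factor. Hardness results show that the assumptions on the number of storages, the data and the network structure cannot be dropped.

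## 1. Introduction

Robust optimization treats uncertain parameters for which only a set of scenarios is known. Adjustable robustness lets later decisions react to what has been observed [2]. Min-max-regret robustness compares a decision with the best decision in hindsight [3].

Schneider, Krieg, Nowak and Küfer [1] combine the two concepts for convex costs, with the aim of operating drinking water pumps. They restrict the decisions to affine rules and solve the resulting bilevel problem by adaptive discretization. Their convergence proof counts the vertices and the covering balls of the uncertainty set, and both numbers are exponential in the horizon. It remains open how small the regret can be made by an arbitrary policy, and whether such a policy can be found without exponential effort.

Guarantees are known in other settings. For static problems with interval costs, the midpoint scenario gives a 2-approximation [4], and lower bounds are proven in [5]. Poursoltani and Delage [6] reformulate two-stage linear regret problems and identify cases in which affine rules are exact. The multistage models in [7] work with a discrete set of scenarios, which in general grows exponentially with the horizon. Regret-optimal control is solved for unconstrained linear-quadratic systems [8], for linear policies under constraints [9], and for finite-state systems against a benchmark with finite lookahead [10]. In weighted games of infinite duration, the corresponding problem is EXPTIME-complete or undecidable, depending on the payoff [11]. Nearly optimal competitive ratios can be computed for some online scheduling problems [12]. No relative-error scheme appears to be known for multistage min-max regret with capacities and convex costs, even for one tank.

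There are two obstacles. First, the storage levels are not a sufficient state for dynamic programming. One must also remember the hindsight cost of reaching every other vector of levels, known as the work function [13]. Second, the regret is a difference of two costs, so approximating each of them within $1+\varepsilon$ gives no relative guarantee.

In this paper, the regret is written as a minimum, over prices, of a sum of nonnegative duality gaps. The contribution of a block of periods is then a function of finitely many prices. The key lemma shows that polylogarithmically many bits determine this function up to a small relative error. With $N$ bounding the size and the numbers of an instance, and $R^*$ denoting the optimal regret over all policies, the results are as follows.

- For integer flows and a fixed number $d$ of storages, regret $(1+\varepsilon)R^*$ is attained in time $\exp((\varepsilon^{-1}\log N)^{O(d)})$ (Theorem 3.7). Theorem 3.8 treats real flows and interval demands.
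- For the pump problem of [1], with arbitrary convex Lipschitz costs and information delay $\kappa$, an exactly feasible policy with regret at most $(1+\varepsilon)R^*+\delta$ is found in time $(N/\delta)^{O(\kappa+\varepsilon^{-1}\log(N/\delta))}$ (Theorem 4.2).
- Approximation becomes NP-hard for many storages, for binary-coded data, and for four storages without network structure (Theorem 4.3).

The proofs use network duality [17], the submodularity of dual network objectives [18], the description of sublattices by two-dimensional projections [19], and the merge-and-reduce technique [20, 21]. Relative approximations of univariate functions underlie the schemes of Halman et al. [14] for stochastic dynamic programs. General convex functions of two variables have no small approximations of this kind [15]. For $L^\natural$-convex value functions in fixed dimension, an additive scheme is given in [16].

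Section 2 states the problem. Section 3 presents the algorithm and proves its guarantee. Section 4 treats the pump problem, the comparison with affine rules and the hardness results. Limitations are discussed in Section 5, and Section 6 concludes.

## 2. Problem description

### 2.1. Introduction of storage networks

For each period $t=1,\dots,T$, a finite set $\Omega_t$ of *events* is given, and $\Omega_0=\{\omega_0\}$. Every event in $\Omega_{t-1}$ has a nonempty set of successors in $\Omega_t$. A *scenario* is a sequence $u=(\omega_1,\dots,\omega_T)$ of successive events, and $\mathcal U$ is the set of scenarios. Product sets and discrete budgeted uncertainty sets are special cases.

There is a ground node $0$, and there are disjoint sets $S_0,\dots,S_T$ of $d$ nodes each, called *ports*. An event $\omega\in\Omega_t$ specifies a directed graph on $\{0\}\cup S_{t-1}\cup S_t$ and any number of inner nodes of its own. No arc touches $S_0$ or $S_T$. Each arc $e$ has integer bounds $\underline x_e\le\overline x_e$ and a convex cost $c_e$ on $[\underline x_e,\overline x_e]$.

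The network of a scenario is the union of the graphs of its events. A *plan* is a flow $x$ in this network that respects the bounds and is balanced at every node. Its cost is $f(x)=\sum_e c_e(x_e)$. The *stock* $y_t\in\mathbb R^d$ lists the net inflows of the ports in $S_t$ through the arcs of period $t$. Demands and initial stocks are arcs to or from the ground with equal bounds.

Thus demands, capacities and costs may all be uncertain. The network of a period may be large, but only $d$ quantities are carried to the next period.

Until Section 3.2, flows are integer, and each $c_e$ is integer at integers and linear in between. The number $N\ge2$ bounds $T$, the total numbers of events, nodes and arcs, and all values $|\underline x_e|$, $|\overline x_e|$ and $|c_e|$.

### 2.2. The regret objective over all policies

A *policy* $\pi$ chooses the flows of period $t$ as an arbitrary function of $\omega_1,\dots,\omega_t$. It is *feasible* if $\pi(u)$ is a plan for every $u\in\mathcal U$. A decision that must be fixed $\kappa$ periods in advance can be routed through $\kappa$ additional ports.

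Let $\phi(u)$ be the least cost of a plan for $u$, and let $r(x,u)=f(x)-\phi(u)$. The problem is

$$R^*=\inf_{\pi\text{ feasible}}R(\pi),\qquad R(\pi)=\sup_{u\in\mathcal U}r(\pi(u),u).$$

## 3. Algorithm

Let $d$ be fixed and $0<\varepsilon\le1$. Constants in $O(\cdot)$ may depend on $d$, except in exponents written as $O(d)$. After adding empty periods, $T=2^h$ with $h\ge1$. Put

$$M=2N^2,\qquad C=2d(2d+1),\qquad \eta=1/\lceil 24Ch/\varepsilon\rceil .$$

A *price vector* $\mu$ assigns a number in $[-M,M]$ to each node, with $\mu_0=0$. Write $p_e(\mu)$ for the price at the head of $e$ minus the price at its tail. For an integer flow value $x_e$ within the bounds, define

$$\gamma_e(p)=\max_{\underline x_e\le\xi\le\overline x_e}\{c_e(x_e)-c_e(\xi)+p(\xi-x_e)\}.$$

This function is nonnegative and convex. Since $c_e$ has integer slopes, $\gamma_e$ is integer at integers and linear in between. For $|p|\le2M$, it is at most $2N+4MN\le9N^3$.

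**Definition 3.1** (Gap function). For a block $(s,t]$ of periods, choose one event per period and integer flow values within the bounds on their arcs. The associated *gap function* $G$ maps prices on $S_s\cup S_t$ to the minimum of $\sum_e\gamma_e(p_e(\mu))$ over all price vectors $\mu$ extending them. The flow need not be balanced, and the events need not be successors of each other.

A gap function is stored as the table of its values at integer points, which has size $N^{O(d)}$. Gap functions of adjacent blocks compose to a gap function of their union by

$$(G\circ G')(\mu,\mu'')=\min_{\mu'}\{G(\mu,\mu')+G'(\mu',\mu'')\}.\tag{1}$$

Definition 3.5 below assigns a short *signature* to every table. The algorithm keeps only one table per signature.

**Algorithm 1** (Three-stage approximation scheme).

1. *Single periods.* For each event $\omega$ and each pair $y,y'$ of integer stocks in $[-N^2,N^2]^d$, compute a cheapest integer flow of that period leading from $y$ to $y'$, if one exists. Compute its gap function $G_{\omega,y,y'}$. These tables form the *dictionary* of the period.

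2. *Dyadic blocks.* Process the blocks $(j2^k,(j+1)2^k]$ for $k=1,\dots,h$. Compose all pairs of dictionary entries of the two halves. For every signature that occurs, keep one composition as its *representative*. The representatives form the dictionary of the block.

3. *Backward induction.* A *memory* $m$ at time $t$ consists of one dictionary entry for each maximal dyadic block in $(0,t]$. The update $m\oplus G$ appends a one-period table $G$. As long as the last two entries belong to the two halves of a dyadic block, it then replaces them by the representative of their composition. At time $T$, the memory is one constant table, with value $\rho(m)$. Compute
$$V_T(\omega,0,m)=\rho(m),\qquad V_{t-1}(\omega,y,m)=\max_{\omega'}\min_{y'}V_t(\omega',y',m\oplus G_{\omega',y,y'}).$$
Here $\omega'$ ranges over the successors of $\omega$, $y'$ ranges over the stocks for which Stage 1 found a flow, and $\min\emptyset=\infty$. Return the minimizing policy.

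### 3.1. Approximation guarantee of the algorithm

The first two lemmas adapt standard facts on network duality.

**Lemma 3.2.** *For every integer plan $x$ of a scenario $u$,*
$$r(x,u)=\min_\mu\sum_e\gamma_e(p_e(\mu)),$$
*and the minimum is attained at an integer price vector.*

*Proof.* Let $x^*$ be an optimal integer plan. Both flows are balanced, so $\sum_ep_e(\mu)(x_e^*-x_e)=0$. Choosing $\xi=x_e^*$ in the definition of $\gamma_e$ shows that the sum is at least $r(x,u)$.

The residual graph of $x^*$, with the costs of unit changes as lengths, has no negative cycle. Its lengths are integers of absolute value at most $2N$. Take shortest-path distances from an added source joined to all nodes at length zero, and subtract the distance of the ground. This gives an integer price vector with
$$c_e(x_e^*)-c_e(x_e^*-1)\le p_e(\mu)\le c_e(x_e^*+1)-c_e(x_e^*)$$
whenever the respective neighbor is within the bounds. Hence $\xi=x_e^*$ attains every maximum, and equality holds. ∎

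For the next lemma, a gap function is extended to vectors with an additional ground coordinate by $G(\mu_0,\mu)=G(\mu-\mu_0\mathbf 1)$, with value $\infty$ outside the price box. The extension is invariant under adding a constant to all $2d+1$ coordinates. Coordinatewise minimum and maximum are denoted by $\wedge$ and $\vee$.

**Lemma 3.3.** *Every gap function $G$ is convex and takes values in $[0,9N^4]$ on the price box. At integer points, it is integer and its defining minimum is attained at integer prices. Moreover,*
$$G(a\wedge b)+G(a\vee b)\le G(a)+G(b).\tag{2}$$

*Proof.* Partial minimization preserves convexity, and the bounds follow from those on $\gamma_e$.

Given real prices, replace each $\mu_v$ by $\lfloor\mu_v+s\rfloor$, with one $s$ uniform in $[0,1)$. Integer prices are unchanged. Each $p_e$ is rounded to an adjacent integer and keeps its mean, so $\gamma_e(p_e)$ keeps its mean. Some $s$ therefore gives integer prices that are no worse.

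For (2), extend $a$ and $b$ by optimal inner prices, shifted by their ground coordinates. For any two nodes, the price differences under $a\wedge b$ and $a\vee b$ lie between those under $a$ and $b$ and have the same sum. The bounds on the differences to the ground are thus preserved, and convexity of $\gamma_e$ gives (2) arc by arc. ∎

In particular, (1) can be evaluated on integer tables.

For $\lambda\ge0$, let $L_\lambda$ be the set of integer points with $G\le\lambda$. If it is nonempty, define, for distinct $i,j$ among the $2d$ ports and the ground,
$$a_{ij}=\max_{\nu\in L_\lambda}(\nu_i-\nu_j),\qquad H_\lambda=\{\mu\in\mathbb R^{2d}:\ \mu_i-\mu_j\le a_{ij}\text{ for all }i\ne j\},$$
where the ground coordinate is zero. This polytope contains $L_\lambda$, lies in the price box and is defined by $C$ inequalities. The next lemma shows that $G$ stays small on all of it.

**Lemma 3.4.** *It holds that $G\le C\lambda$ on $H_\lambda$.*

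*Proof.* Let $\mu\in H_\lambda$. For $i\neq j$, take a point of $L_\lambda$ attaining $a_{ij}$. Add a constant to all its coordinates so that coordinate $i$ equals $\mu_i$. The resulting vector $\nu^{ij}$ satisfies $G(\nu^{ij})\le\lambda$ and $\nu^{ij}_j=\mu_i-a_{ij}\le\mu_j$.

Hence $\bigwedge_{j\ne i}\nu^{ij}$ is at most $\mu$ and agrees with $\mu$ in coordinate $i$. It follows that
$$\mu=\bigvee_i\bigwedge_{j\ne i}\nu^{ij}.$$
By (2) and nonnegativity, $G$ is subadditive under both $\wedge$ and $\vee$. There are $C$ vectors $\nu^{ij}$, which proves the claim. ∎

An integer point of $H_\lambda$ has slacks $\sigma_{ij}=a_{ij}-\mu_i+\mu_j\in\{0,\dots,4M\}$. Divide these values into the classes $\{0\}$ and $[(1+\eta)^k,(1+\eta)^{k+1})$, $k\ge0$. Two integer points lie in the same *cell* if, for every pair $i\ne j$, their slacks belong to the same class.

**Definition 3.5** (Signature). For every $\lambda\in\{0,1,2,4,\dots,2^{\lceil\log_2(9N^4)\rceil}\}$, the *signature* of $G$ records whether $L_\lambda$ is empty. If it is not, the signature records the numbers $a_{ij}$. If also $\lambda\ge1$, it records $\lfloor G(\mu^c)/(\eta C\lambda)\rfloor$ for the lexicographically first point $\mu^c$ of each cell.

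**Lemma 3.6.** *Let $\ell=\log(N/\varepsilon)$. There are at most $\exp(O(\varepsilon^{-2d}\ell^{4d+2}))$ signatures. Gap functions $G,G'$ with the same signature satisfy $G'\le(1+6C\eta)G$ at every integer point.*

*Proof.* For one $\lambda$, the classes are separated by $K=O(\eta^{-1}\log N)=O(\ell^2/\varepsilon)$ hyperplanes, placed at half-integer slacks. These cut $\mathbb R^{2d}$ into at most $(K+1)^{2d}$ regions, which bounds the number of cells. By Lemma 3.4, each recorded cell value lies in $\{0,\dots,1/\eta\}$ and needs $O(\ell)$ bits. The numbers $a_{ij}$ need $O(\ell)$ bits, and there are $O(\ell)$ values of $\lambda$. This proves the count.

Let $\mu,\mu'$ lie in one cell of $H_\lambda$, with slacks $\sigma,\sigma'$. The point $\mu''=\mu'+(\mu'-\mu)/\eta$ has slacks $((1+\eta)\sigma'-\sigma)/\eta\ge0$, so it lies in $H_\lambda$. Since $\mu'=(\mu+\eta\mu'')/(1+\eta)$, convexity and Lemma 3.4 give
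$$G(\mu')\le G(\mu)+\eta C\lambda.\tag{3}$$

Equal signatures give equal polytopes and cells, so (3) holds for $G'$ as well. Let $\mu$ be an integer point. If $G(\mu)=0$, then $\mu\in H_0$, and $G'(\mu)=0$ by Lemma 3.4. Otherwise $G(\mu)\ge1$, and there is a power of two with $G(\mu)\le\lambda<2G(\mu)$. With $\mu^c$ the first point in the cell of $\mu$,
$$G'(\mu)\le G'(\mu^c)+\eta C\lambda\le G(\mu^c)+2\eta C\lambda\le G(\mu)+3\eta C\lambda\le(1+6C\eta)G(\mu).\qquad∎$$

**Theorem 3.7.** *Algorithm 1 decides whether a feasible integer policy exists. If so, it returns such a policy $\pi$ and a number $V$ with*
$$R^*\le R(\pi)\le V\le(1+\varepsilon)R^*.$$
*Its running time is $\exp\big(O(\varepsilon^{-2d}\log^{4d+3}(N/\varepsilon))\big)$.*

*Proof.* Replace the flows of a policy by the Stage 1 flows with the same stocks. This preserves nonanticipativity and feasibility, and it does not increase any cost. It therefore suffices to consider policies of this form.

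Put $\alpha=6C\eta\le\varepsilon/(4h)$, and fix a plan $x$ made of Stage 1 flows. If two nonnegative tables are each changed by at most a factor $\beta$, their composition changes by at most the factor $\beta$. Passing to a representative costs a further factor $1+\alpha$ by Lemma 3.6. By induction, the memory entry of a block of length $2^k$ is within a factor $(1+\alpha)^k$ of the gap function of $x$ on that block. At time $T$, Lemma 3.2 gives
$$(1+\alpha)^{-h}\,r(x,u)\le\rho(m)\le(1+\alpha)^h\,r(x,u).$$

Stage 3 solves a finite game of perfect information exactly. Its initial value $V_0$ is thus the minimum of $\max_u\rho$ over the feasible policies considered, and it is infinite if there is none. For the returned policy,
$$R(\pi)\le V:=(1+\alpha)^hV_0\le(1+\alpha)^{2h}R^*\le e^{\varepsilon/2}R^*\le(1+\varepsilon)R^*.$$

Stage 1 solves $N^{O(d)}$ minimum-cost flow problems and linear programs of polynomial size. Compositions and signatures are computed by enumeration in time $N^{O(d)}$. Lemma 3.6 bounds the size of every dictionary in Stage 2, and a memory has at most $h+1$ entries. The stated running time follows. ∎

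**Remark 1.** The accumulated cost can be added to the state at polynomial expense. Theorem 3.7 then also holds among the policies whose worst-case cost is below a given budget. Hence the trade-off between worst-case cost and regret, examined numerically in [1], can be approximated as a whole.

### 3.2. The algorithm for interval-shaped uncertainty sets

In an *interval instance*, flows are real. Each event has at most $d$ *demand arcs* of cost zero. Their flows may take any values within their bounds, belong to the scenario, and are revealed with the event. The costs are convex and $N$-Lipschitz, and they can be evaluated exactly at rational points in polynomial time. The *imbalance* of a flow is the sum of the absolute net inflows of all nodes other than the ground.

**Theorem 3.8.** *Let an interval instance have a feasible policy, and let $0<\delta\le1$. In time $\exp((\varepsilon^{-1}\log(N/\delta))^{O(d)})$, a policy $\pi$ can be computed that respects all bounds and demands, has imbalance at most $\delta$ in every scenario, and satisfies $R(\pi)\le(1+\varepsilon)R^*+\delta$.*

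*Proof.* Put $\Delta=1/\lceil18N^4/\delta\rceil$ and $E=3N^4\Delta$, so that $6E\le\delta$.

*The grid instance.* Restrict flows and demands to $\Delta\mathbb Z$. Normalize $c_e(\underline x_e)=0$, which does not change any regret. Round each increment of $c_e$ between grid points down to a multiple of $\Delta^2$. The new cost is convex and differs from $c_e$ by at most $2N\Delta$ on the grid.

Join every node outside $\{0\}\cup S_0\cup S_T$ to the ground by a free *slack arc* with bounds $\pm N\Delta$. For a port in $S_t$, this arc belongs to period $t+1$. After scaling, this is an integer instance of size $(N/\delta)^{O(d)}$. Its quantities are marked with a hat.

*Repair.* Let a flow $x$ respect the bounds and the demands of $u$ and have imbalance $\beta$. Then
$$\phi(u)\le f(x)+N^2\beta.\tag{4}$$
To see this, take any plan $x'$ for $u$ and decompose $x'-x$ into sign-conforming paths and cycles. The paths have total value at most $\beta$. Adding only the paths to $x$ gives a plan, and each arc changes by at most $\beta$.

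*Rounding.* Let $x$ be a plan for a grid scenario. Round all flows down to the grid and absorb the errors in the slack arcs. This is nonanticipative and gives a grid plan with
$$\hat f(\hat x)\le f(x)+3N^2\Delta.\tag{5}$$

Now let a grid scenario $\hat u$ have the same events as $u$ and demands within $\Delta$ of those of $u$. Exchanging the demands creates imbalance at most $2N\Delta$. Deleting the slack arcs creates imbalance at most $N^2\Delta$. By (4) and (5),
$$\hat\phi(\hat u)\le\phi(u)+(2N^3+3N^2)\Delta,\qquad \phi(u)\le\hat\phi(\hat u)+(N^4+2N^3+2N^2)\Delta.$$
Thus $|\hat\phi(\hat u)-\phi(u)|\le E$. Rounding an arbitrary feasible policy shows that $\hat R^*\le R^*+2E$.

*Averaging.* Let $\hat\pi$ be the policy from Theorem 3.7. For $s\in[0,1)$, obtain $u^s$ by replacing each demand $u_e$ with $\Delta\lfloor u_e/\Delta+s\rfloor$. Delete the slack arcs and put
$$\pi(u)=\int_0^1\hat\pi(u^s)\,ds.$$
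This is a nonanticipative average of at most $dT+1$ flows. The rounded demands average to the true ones, and the imbalance is at most $N^2\Delta\le\delta$. By convexity,
$$f(\pi(u))\le E+\int_0^1\hat\phi(u^s)\,ds+(1+\varepsilon)\hat R^*\le\phi(u)+(1+\varepsilon)R^*+6E.\qquad∎$$

## 4. Results

The pump problem of [1], written with general convex costs, is
$$\begin{aligned}\min\ &\sum_{t=1}^T\sum_{p=1}^Pc_{p,t}(x(p,t))\\ \text{s.t. }&0\le x(p,t)\le Q(p),\qquad \underline y_t\le y_t\le\overline y_t,\\ &y_t=y_{t-1}+\sum_px(p,t)-u(t).\end{aligned}\tag{6}$$
Here $y_t$ is the volume in the tank and $u(t)\in[u^{min}(t),u^{max}(t)]$. The decision $x(p,t)$ may depend on $u(1),\dots,u(t-\kappa)$. In [1], the costs are quadratic and this dependence is affine. In the following, it is arbitrary.

Units are chosen so that $y_0$ and all bounds are integers. The number $N$ bounds their absolute values, $P$, $T$ and the Lipschitz constants. Costs are evaluated as in Section 3.2.

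### 4.1. A faster scheme for the pump problem

Consider first integer flows, demands and costs. Let $x_t$ be the total pumped volume. The cost $c_t(x_t)$ of its cheapest division among the pumps is convex. Append a period $T+1$ without cost or demand, with $x_{T+1}\in[-N,N]$ and $\underline y_{T+1}=\overline y_{T+1}=0$. Enlarge $N$ polynomially so that it bounds the resulting network, which has one node per period.

Let $\gamma_t$ be the function $\gamma_e$ of the arc carrying $x_t$. By Lemma 3.2, the regret of a plan is $\min w_{T+1}$, where $w_0=0$ and
$$w_t(\mu)=\min_\nu\{w_{t-1}(\nu)+\gamma_t(\nu)+(\overline y_t-y_t)(\mu-\nu)^++(y_t-\underline y_t)(\nu-\mu)^+\}\tag{7}$$
for $\mu,\nu\in\{-M,\dots,M\}$.

A convex function $w$ on this set is described by its minimum and by its slopes $z(\theta)=w(\theta+\frac12)-w(\theta-\frac12)$ at the half-integer *levels* $\theta$. The function $\gamma_t$ has minimum zero and slopes $g_t(\theta)=q_t(\theta)-x_t$, where $q_t(\theta)$ minimizes $c_t(\xi)-\theta\xi$. The functions $q_t$ do not depend on the scenario.

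Let $\psi(z,g)=\min\{|z|,|g|\}$ if $zg<0$, and $\psi(z,g)=0$ otherwise. Since $\min w=w(-M)+\sum_\theta\min\{z(\theta),0\}$, recursion (7) consists of two steps, familiar from total-variation problems [22].

- **(A)** Raise the minimum by $\sum_\theta\psi(z(\theta),g_t(\theta))$, and replace $z$ by $z+g_t$.
- **(B)** Clip $z$ to $[\underline y_t-y_t,\ \overline y_t-y_t]$, keeping the minimum.

To compress the recursion, some levels are *marked*. The two extreme levels are always marked. The levels clipped from above in (B) form an interval, whose ends are marked and whose interior is unmarked. The same is done for the levels clipped from below. A third step, resembling the pruning of smooth histograms [23], is added.

- **(C)** Suppose that the slopes at three consecutive marks $\theta_1<\theta_2<\theta_3$ are all zero, or have the same sign and agree within a factor $1+\varepsilon$. Unmark $\theta_2$. Strictly between $\theta_1$ and $\theta_3$, replace $z$ by whichever of $z(\theta_1),z(\theta_3)$ is closer to zero. Keep the minimum, and repeat as long as possible.

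**Lemma 4.1.** *The compressed recursion has $N^{O(\varepsilon^{-1}\log N)}$ possible states. Its final minimum $\rho$ satisfies $\rho\le r(x,u)\le(1+\varepsilon)\rho$.*

*Proof.* All three steps keep $z$ integer and nondecreasing, and $|z|\le2N$ after (B). Hence $O(\varepsilon^{-1}\log N)$ marks remain after (C). Between consecutive marks, $z=\beta+q_{s+1}+\dots+q_t$ for a time $s$ and a polynomially bounded integer $\beta$. So $O(\log N)$ bits per mark describe the state.

Let $\tilde w$ denote the compressed function. Step (C) lowers it, and (7) is monotone. Hence $\rho\le r(x,u)$.

For the other inequality, a convex function $\bar w\ge w$ with slopes $\bar z$ is carried along in the analysis. The following properties are maintained: $\bar z$ has the sign of $z$, $|\bar z|\ge|z|$, and $\bar z=z$ at all marks. With $D=|\bar z-z|$ and $L=\min\bar w-\min\tilde w$, they imply
$$\bar w(\mu)-\tilde w(\mu)=L+\sum_{\theta<\mu,\ z(\theta)>0}D(\theta)+\sum_{\theta>\mu,\ z(\theta)<0}D(\theta).\tag{8}$$

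Initially $\bar w=0$. Step (A) adds $\gamma_t$ to both functions and leaves their difference unchanged. Call a level *released* if $z(\theta)$ was nonzero before (A) and is zero or of opposite sign afterwards. At each released level, add $D(\theta)$ to $L$ and set $\bar z(\theta)=z(\theta)$. This replaces a term of (8) that was present for some $\mu$ by one that is present for all $\mu$. It therefore raises $\bar w$ and restores (8) for the new signs.

The slopes $\bar z$ are still nondecreasing. Indeed, they are nondecreasing and at least $z$ on the upper interval of levels that stayed positive. They are nondecreasing and at most $z$ on the lower interval that stayed negative. In between, they equal $z$.

Step (B) is applied to both functions. Wherever $z$ is clipped, $\bar z$ is clipped to the same value, so $D=0$ at new marks. Step (C) is applied only to $\tilde w$ and does not change $z$ at the remaining marks. Thus the properties persist, and finally $r(x,u)\le\rho+L$.

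It remains to show that $L\le\varepsilon\rho$. Consider a release with $D(\theta)>0$, say from a positive slope. Only (C) can increase $D(\theta)$. Let $z^\circ$ be the value assigned by the last application of (C) that covered $\theta$. Since then, the level has been neither clipped nor released, as either would have made $D(\theta)$ zero. In particular, $z^\circ>0$. At that application,
$$\bar z(\theta)\le\bar z(\theta_3)=z(\theta_3)\le(1+\varepsilon)z^\circ,$$
so the release adds at most $\varepsilon z^\circ$ to $L$.

In the meantime, steps (A) alone carried $z(\theta)$ from $z^\circ$ to a nonpositive value. Their terms $\psi$ at this level therefore added at least $z^\circ$ to $\rho$. Different releases use different terms, and hence $L\le\varepsilon\rho$. ∎

**Theorem 4.2.** *Let Problem (6), with real flows and demands, have a feasible policy with delay $\kappa$. For $0<\varepsilon,\delta\le1$, a policy $\pi$ with this delay can be computed in time*
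$$(N/\delta)^{O(\kappa+\varepsilon^{-1}\log(N/\delta))}$$
*that satisfies all constraints in all scenarios and has $R(\pi)\le(1+\varepsilon)R^*+\delta$.*

*Proof.* In the integer case, use as state the time, the stock, the at most $\kappa$ totals already decided, and the state of Lemma 4.1. Backward induction minimizes $\max_u\rho$ over the feasible policies in time $N^{O(\kappa+\varepsilon^{-1}\log N)}$. By Lemma 4.1, a minimizing policy has regret at most $1+\varepsilon$ times the optimum.

For real flows, follow the proof of Theorem 3.8 with this algorithm and without slack arcs. Those arcs were needed only for (5), which is now obtained as follows.

Round the cumulative totals $x_1+\dots+x_t$ down to the grid. In a grid scenario, this rounds each stock down, so the stock bounds are preserved. Each new total is the old total rounded up or down. It lies between the sum of the rounded-down pump flows and the sum of the rounded-up pump flows, so it can be realized by rounding each pump flow in a suitable direction. Every arc changes by less than $\Delta$, which gives (5).

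Both this rounding and the averaging preserve the delay. Without slack arcs, the averaged policy is exactly feasible. ∎

### 4.2. Comparison with affine decision rules

The optimum over affine rules need not be within any factor of $R^*$, even with the quadratic costs of [1]. In (6), take $P=1$, $T=2$, $\kappa=1$, $Q=1$ and
$$y_0=2,\quad y_1\in[0,2],\quad y_2\in[1,2],\quad u(1)\in[0,2],\quad u(2)=0.$$
Let the cost be $3(x_1^2+x_1)+(x_2^2+x_2)$.

The total $s=x_1+x_2$ must be at least $(u(1)-1)^+$. Since $x_2\le1$, the cost is at least $s^2+s$. The policy $x_1=0$, $x_2=(u(1)-1)^+$ attains both bounds, so $R^*=0$.

Under a feasible affine rule, $s\ge0$ at $u(1)=0$ and $s\ge1$ at $u(1)=2$. Hence $s\ge\frac12$ at $u(1)=1$, where the hindsight cost is zero. Every such rule has regret at least $\frac34$.

### 4.3. Necessity of the assumptions

**Theorem 4.3.** *The following statements hold for integer flows and for real flows.*

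1. *If $d$ is part of the input, deciding whether $R^*>0$ is NP-hard, even with bounds and unit costs in $\{-1,0,1\}$.*
2. *If numbers are coded in binary, deciding whether $R^*>0$ is NP-hard for $d=1$ and linear costs.*
3. *For $d=4$, no algorithm approximates $R^*$ within $1+\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$.*
4. *Suppose that one decision variable may add fixed multiples of its value to two stocks. Then approximating $R^*$ within some constant greater than one is NP-hard, for $d=4$, linear costs and polynomially bounded data.*

*Proof.* 1. Take a SAT formula with $n$ variables and $m$ clauses. Use stores $0,\dots,m$, whose consecutive ports are joined by free arcs with bounds $\pm1$. The two events of period $i\le n$ set variable $i$. For each clause $j$ satisfied by this setting, the event has a free arc with bounds $[0,1]$ from store $j-1$ to store $j$. In period $n+1$, one event has no arcs. The other has a single arc with bounds $[0,1]$ and unit cost $-1$ from store $m$ to store $0$.

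The empty event forces every feasible policy to have $y_n=0$, and hence cost zero. In hindsight, cost $-1$ is possible exactly if the last arc appears and all clauses are satisfied. So $R^*>0$ if and only if the formula is satisfiable.

2. Take a Subset Sum instance $a_1,\dots,a_n$ with target $k$. In period $i\le n$, the event forces an inflow of $0$ or $a_i$ into a tank. In period $n+1$, up to one unit may be bought at price $1$. In period $n+2$, the demand is $k$ or $k+1$, a shortage costs $2$ per unit, and disposal is free.

If the total inflow is at least $k+1$, buying nothing is optimal for both demands. If it is at most $k-1$, buying one unit is optimal for both. If it equals $k$, buying $a$ has maximal regret $\max\{a,1-a\}\ge\frac12$. So $R^*>0$ if and only if some subset sums to $k$.

3. Take a graph with $n$ vertices and maximum cut $K^*\ge1$, and an integer $k\ge3$. Each edge $\{i,i'\}$ gives two *patterns*, $(b_i,b_{i'})=(0,1)$ and $(b_i,b_{i'})=(1,0)$. Number the patterns $1,\dots,m$. Let $I_{i,\beta}(j)=1$ if pattern $j$ requires $b_i=\beta$, and let it be zero otherwise, also for $j=0$. For $b\in\{0,1\}^n$, put $W_j=\sum_iI_{i,b_i}(j)$. The number $K$ of indices with $W_j=2$ is the size of the cut $b$.

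The function $j^2+I_{i,\beta}(j)$ is increasing and convex on $\{0,\dots,m\}$ and vanishes at $0$. It therefore equals $\sum_{p=0}^{m-1}n_p(j-p)^+$ with integers $0\le n_p\le4$. In period $i\le n$, the event $b_i=\beta$ offers up to $n_p$ units at each price $p$ for store 1. Period 1 also offers one free unit for store 2. Nothing leaves the stores in these periods. Period $n$ may be followed by empty events only, so a feasible policy accepts none of the offers.

Otherwise, rounds $j=1,\dots,m$ follow. Round $j$ moves the content of store 3 into store 4 and then offers a free amount $a_j\in[0,1]$ for store 3. Put $B=nm^2$. A scenario terminates in one of two ways, after which its periods are empty.

- It *stops* after round $j$. Stores 1, 2 and 3 are sold at prices $j$, $B-nj^2$ and $1$, and store 4 is discarded.
- It *ends* after round $m$. Store 1 is discarded, store 2 is sold at price $B$, and emptying stores 3 and 4 costs $3/k$ per unit.

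Multiplying all costs by $k$ makes them integer and does not affect ratios.

At stop $j$, the hindsight profit is $(nj^2+W_j)+(B-nj^2)+1$, and the policy earns $a_j$. At the end, the hindsight profit is $B$. For given $b$, the maximal regret is thus
$$B+\max\Big\{\max_j(W_j+1-a_j),\ \frac3k\sum_ja_j\Big\}.$$

For $K=0$, its minimum is at most $B+2$. For $K\ge1$, it is optimal to take $a_j=0$ when $W_j<2$ and one common value when $W_j=2$. Hence $R^*=B+\Psi(3K^*/k)$, where
$$\Psi(v)=\min\{3,\max\{2,v\}\}\ \text{ for integer flows},\qquad \Psi(v)=\max\Big\{2,\frac{3v}{1+v}\Big\}\ \text{ for real flows}.$$

In both cases, $\Psi$ is nondecreasing, and $\Psi(3)-\Psi(3-3\zeta)\ge\zeta/2$ for $0<\zeta\le\frac13$. The cases $K^*\ge k$ and $K^*\le(1-\zeta)k$ therefore give values of $R^*$ whose ratio is at least
$$1+\frac{\zeta}{2(B+3)}.\tag{9}$$
With $\zeta=1/k$, a fully polynomial scheme would decide Max-Cut in polynomial time.

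4. In the same construction, replace all offers of periods $1,\dots,n$. For each $j$ with $I_{i,\beta}(j)=1$, the event $b_i=\beta$ now offers an activity with level in $[0,1]$. Per unit, it costs $j^2-1$, adds $2j$ to store 1 and adds $1$ to store 2. At stop $l$, store 1 is sold at price $l$, and emptying store 2 costs $l^2$ per unit. At the end, both stores are discarded.

At stop $l$, activity $j$ earns $1-(l-j)^2$, which is positive only for $j=l$. The previous analysis thus applies with $B=0$. For some constant $\zeta>0$, it is NP-hard to distinguish $K^*\ge k$ from $K^*\le(1-\zeta)k$ [24, 25]. Now (9) is a constant greater than one. ∎

## 5. Discussion

For the worst-case cost, dynamic programming over integer stocks is polynomial in $N$ for every fixed number of storages, with or without network structure. Theorem 4.3(4) shows that regret behaves differently: convexity and a low-dimensional state do not suffice for an approximation scheme. In Section 3, the network structure enters the compression through Lemma 3.4.

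The schemes are quasi-polynomial, not polynomial, and they have not been implemented. Their constants are large, so no practical advantage over the algorithm of [1] is claimed. For general networks with real flows, Theorem 3.8 permits an imbalance $\delta$.

It remains open whether a polynomial running time is possible for fixed $\varepsilon$. The reductions in Theorem 4.3 use discrete events, and in part uncertain costs and dependent periods. They do not determine the exact complexity of Problem (6).

## 6. Conclusion

For storage networks with a fixed number of storages, the min-max regret over all nonanticipative policies can be approximated with any fixed relative accuracy in quasi-polynomial time. Besides the current event and stocks, a nearly optimal policy needs only a polylogarithmic summary of its past duality gaps. For pump scheduling under interval demand, this removes both the restriction to affine rules and the exponential dependence on the horizon, while all constraints are met exactly.
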